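\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gs}{g_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\enspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The sup-norm consistency threshold of P\'olya trees\\ for deconvolution under the standard Gaussian design}
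\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{SW} showed that a truncated P\'olya tree posterior recovers, in sup-norm, the common density of $n$ i.i.d.\ regression coefficients from $m$ linear observations with noise variance $\sigma^2$. For Gaussian designs they require a sufficiently tall matrix and $m/(\sigma^2n^{3/2})\to\infty$. We determine how far these conditions can be relaxed when the design has i.i.d.\ standard normal entries. Some choice of depth is consistent at every positive H\"older density on $[0,1]$ if and only if $m/\sigma^2\to\infty$ and $\liminf m/n\ge1$. The main part is necessity. In particular, if $m\le(1-\delta)n$ for a fixed $\delta>0$, then however small the noise, the posterior is inconsistent at the density $\frac12+x$ for every choice of depth, including choices that depend on the data. Below the threshold, provided $m$ is of order $n+\sigma^2$, other estimators remain consistent, and we show that the minimax sup-norm rate for H\"older smoothness $\alpha\le1$ is $(\log\log n/\log n)^\alpha$.
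\end{abstract}

\section{Introduction}

Empirical Bayes methods treat a long vector $\bb_0$ of unknown parameters as a sample,
\begin{equation}\label{eq:iid}
\beta_{0j}\overset{iid}{\sim}g_0,\qquad j=1,\dots,n,
\end{equation}
and try to learn $g_0$ from indirect measurements of that sample. In the Gaussian sequence model each parameter is measured once, with independent noise. For compactly supported $g_0$, the data then determine about $\log n/\log\log n$ moments, and this number governs the accuracy of deconvolution \citep{WY}.

A more recent literature studies the same question for the linear model
\begin{equation}\label{eq:lin}
\bY\mid X,\bb_0\sim\calN(X\bb_0,\sigma^2I_m),\qquad X\in\RR^{m\times n},
\end{equation}
where the marginal likelihood of $g_0$ is in general neither a product nor log-concave. \citet{MSS} and \citet{FGSW} analyze maximum likelihood and approximations to it, and \citet{HZ} apply a composite likelihood to the least squares estimates. \citet{FSWW} develop a method of moments and show, for broad classes of designs and sub-Gaussian priors, that $m=n^{1-o(1)}$ observations are needed and suffice for consistency in Wasserstein distance. Thus the distribution of the coefficients can be learned from far fewer equations than unknowns.

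The nonparametric Bayes proposal of \citet{WWYB} is to give the unknown density a truncated P\'olya tree prior. Building on the analysis of direct observations by \citet{Cas}, \citet{SW} proved that the resulting posterior is consistent in sup-norm if $\lambda_{\min}(X^\top X)/(\sigma^2n^{3/2})\to\infty$. For a standard Gaussian design with $\sigma=1$ this asks for $m\gg n^{3/2}$. Their proof first recovers the individual coefficients, and they point out that its failure in other regimes does not show that the posterior fails. In view of the results above, one might expect the posterior to stay consistent well into the range $m<n$.

We show that it does not. For the standard Gaussian design and positive H\"older densities on $[0,1]$, a depth that is sup-norm consistent at all such densities exists exactly when
\begin{equation}\label{eq:threshold}
\frac{m}{\sigma^2}\to\infty\qquad\text{and}\qquad\liminf\frac mn\ge1 .
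\end{equation}
With $\sigma=1$, the requirement $m\gg n^{3/2}$ can therefore be lowered to $m\ge(1-o(1))n$, and no further. With $m=\lfloor0.99n\rfloor$ and $\sigma=e^{-n}$, every choice of depth fails at a linear density, although that density belongs to a H\"older ball over which uniformly consistent estimation is possible.

The proof has two ingredients. The first measures, up to a factor $C^N$, the information that the data carry about the $N$th moment of $g_0$, uniformly as $\sigma\to0$. That the other coefficients act as noise is what \citet{FSWW} call self-deconvolution; we need a large-deviation form of it for compactly supported densities. The second concerns how many moments of a linear density a histogram can reproduce. It is related to the classical fact that positive quadrature rules on $K$ equispaced nodes reach degree only of order $\sqrt K$ \citep{Wil,Huy}. Divergence of unregularized fits over subspaces is a known hazard in ill-posed problems \citep{Sei}. Here it affects a proper posterior, and changing the subspace dimension does not remove it.

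Sections~\ref{sec:model} and~\ref{sec:prior} describe the true model and the working model. Section~\ref{sec:main} states the results, and Section~\ref{sec:sketch} outlines the proof of the main one, Theorem~\ref{thm:main}. Complete proofs are in the appendices.

\section{Data-generating model and problem setup}\label{sec:model}

The data follow \eqref{eq:iid} and \eqref{eq:lin}. Both $m\ge1$ and the known noise level $\sigma>0$ may depend on $n$, and limits are taken as $n\to\infty$. We take the known support of $g_0$ to be $[0,1]$. A density is called \emph{regular} if it is H\"older continuous of some order $\alpha\in(0,1]$ and bounded away from zero on $[0,1]$; these are the assumptions of \citet{SW}. Our counterexample is the regular density
\[
\gs(x):=\tfrac12+x,\qquad 0\le x\le1 .
\]

The \emph{standard Gaussian design} has i.i.d.\ $\calN(0,1)$ entries, independent of $\bb_0$. We write $\PP_g$ and $\EE_g$ for probability and expectation when $g_0=g$. If the design is random, they include its randomness. The moments of a function on $[0,1]$ are $\mu_k(g):=\int_0^1x^kg(x)\,dx$.

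For $\delta\in(0,\frac12]$, consider the condition
\begin{equation}\label{eq:H}
m\le(1-\delta)n\qquad\text{or}\qquad m\le\sigma^2/\delta .\tag{$H_\delta$}
\end{equation}
Note that \eqref{eq:threshold} fails if and only if, for some $\delta$, \eqref{eq:H} holds along a subsequence.

\section{The hierarchical Bayes model}\label{sec:prior}

Fix a depth $L\ge0$ and put $K=2^L$. A \emph{histogram} is a function that is constant on each cell $I_k=[k/K,(k+1)/K)$, $0\le k<K$, the last cell being closed. The truncated P\'olya tree $\Pi_L$ generates a histogram density as follows. Starting with unit mass on $[0,1]$, each dyadic interval of level less than $L$ passes an independent $\mathrm{Beta}(1,1)$ fraction of its mass to its left half and the remainder to its right half. The working model is
\[
g\sim\Pi_L,\qquad \beta_j\mid g\overset{iid}{\sim}g,\qquad \bY\mid X,\bb\sim\calN(X\bb,\sigma^2I_m).
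\]
Its posterior, computed at the realized design, is denoted by $\Pi_L(\cdot\mid\bY)$.

A \emph{depth rule} is any measurable choice $L=L_n(X,\bY)$. We call it \emph{consistent at $g_0$} if
\[
\EE_{g_0}\big[\Pi_L(\|g-g_0\|_\infty>\eps\mid\bY)\big]\to0\qquad\text{for every }\eps>0 .
\]

\section{Main results}\label{sec:main}

\subsection{Review: consistency for tall designs}

Theorem~4.2 of \citet{SW} gives a consistent depth, together with a contraction rate, when $g_0$ is regular and $\lambda_{\min}(X^\top X)/(\sigma^2n^{3/2})\to\infty$. Their Corollary~4.5 covers a family of Gaussian designs, including the standard one, under the conditions
\[
m\ge\Gamma n\qquad\text{and}\qquad \frac{m}{\sigma^2n^{3/2}}\to\infty,
\]
where $\Gamma$ is a universal constant. For consistency under the standard design, the results below replace both $\Gamma$ and $n^{3/2}$ by $1$, and show that neither condition can be weakened further.

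\subsection{Inconsistency at every depth}

\begin{theorem}[Posterior inconsistency]\label{thm:main}
For each $\delta\in(0,\frac12]$ there is $\eps_0>0$ with the following property. If $X$ is the standard Gaussian design and \eqref{eq:H} holds for all large $n$, then for every $\eps\in(0,\eps_0]$,
\[
\limsup_{n\to\infty}\ \EE_{\gs}\Big[\sum_{L=0}^\infty\Pi_L\big(\|g-\gs\|_\infty\le\eps\mid\bY\big)\Big]\le e^{-1/(3\eps)} .
\]
\end{theorem}

The sum runs over all depths, so no depth rule is consistent at $\gs$, even one that knows $\gs$. A hyperprior on $L$ does not help, because its posterior is a mixture of the $\Pi_L(\cdot\mid\bY)$. There is no lower bound on $\sigma$.

The next theorem separates the failure of the prior from the difficulty of the problem. Let $\mathcal C_\alpha$ be the set of densities on $[0,1]$ with $\frac14\le g\le2$ and $|g(x)-g(y)|\le2|x-y|^\alpha$. It contains $\gs$.

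\begin{theorem}[Minimax rate below the threshold]\label{thm:minimax}
Fix $\alpha\in(0,1]$ and $\delta\in(0,\frac12]$. If $X$ is the standard Gaussian design, \eqref{eq:H} holds and $m\ge\delta(n+\sigma^2)$, then
\[
\inf_{\hat g}\sup_{g\in\mathcal C_\alpha}\EE_g\|\hat g-g\|_\infty\asymp\Big(\frac{\log\log n}{\log n}\Big)^{\alpha},
\]
where the infimum is over all estimators based on $(X,\bY)$.
\end{theorem}

So in this regime consistent estimators exist. On the other hand, once a fixed fraction of the $n$ equations is missing, no method has a polynomial rate, however accurate the remaining equations are.

\subsection{The threshold is attained}

The converse holds for fixed designs of any rank. Define
\[
\kappa(X):=\frac1n\operatorname{tr}\big\{(I_n+X^\top X/\sigma^2)^{-1}\big\}.
\]
This is at most $\sigma^2/\lambda_{\min}(X^\top X)$, and it can tend to zero when $X^\top X$ is singular.

\begin{theorem}[Consistency without full rank]\label{thm:upper}
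Let $1/n\le\kappa_n\to0$, and let $L\to\infty$ be deterministic with $2^L\le\kappa_n^{-1/14}$. Then $L$ is consistent at every regular $g_0$, uniformly over fixed designs with $\kappa(X)\le\kappa_n$.
\end{theorem}

\begin{corollary}[Standard Gaussian designs]\label{cor:iff}
Under the standard Gaussian design, the following are equivalent:
\begin{enumerate}
\item[(i)] $m/\sigma^2\to\infty$ and $\liminf m/n\ge1$;
\item[(ii)] some deterministic sequence of depths is consistent at every regular density;
\item[(iii)] some depth rule is consistent at $\gs$.
\end{enumerate}
\end{corollary}

\begin{remark}[Scope]
Theorem~\ref{thm:main} concerns posterior concentration in sup-norm, the property established by \citet{SW}. It makes no claim about weaker metrics or about the posterior mean. The lower bounds use the independence of the columns of $X$. We have not optimized the exponent $1/14$ in Theorem~\ref{thm:upper}.
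\end{remark}

\section{Proof sketch of Theorem~\ref{thm:main}}\label{sec:sketch}

The effective signal-to-noise ratio per coefficient is $\theta=m/(n+\sigma^2)$, which is bounded under \eqref{eq:H}. Shallow trees fail because the likelihood pushes the histogram away from $\gs$. Deep trees fail because the likelihood does not hold it in place. The work lies in showing that no depth falls between these two cases.

\step{Step 1. Information in the moments.}
If two densities near $\gs$ share $N$ moments, the exponent with which any test separates them is at most about $n(C\theta/N)^N$ (Lemma~\ref{lem:smooth}). When there is almost no noise, we represent most coefficients as draws from a smooth component of the density. Since $m\le(1-\delta)n$, their columns span $\RR^m$. A change in any other coefficient can then be offset by very small changes in all of these, and this allows $N$ integrations by parts. Conversely, a difference of size $C^{-N}$ in a moment of order $k\le N$ is detected with exponent $nC^{-2N}(c\theta/N)^k$ (Lemma~\ref{lem:moments}).

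\step{Step 2. Moments of histograms.}
A histogram with $K$ cells, at a fixed small distance from $\gs$, can match $N\sim\sqrt{2K\log K}$ of its moments. Given any $Q$, histograms in a sufficiently small fixed ball around $\gs$ must already miss a moment of order at most $N-QN/\log N$ (Lemma~\ref{lem:quad}).

\step{Step 3. Shallow trees.}
Suppose that $n(C\theta/N)^N>1$. A gap of $QN/\log N$ moments multiplies the testing exponent by $N^{QN/\log N}=e^{QN}$. For large $Q$ this exceeds all the factors $C^N$ lost in Step~1. The data therefore reject the small ball in favor of histograms that are farther from $\gs$ and match more moments.

\step{Step 4. Deeper trees.}
Otherwise the data constrain only $o(K)$ of the $K-1$ parameters. The small ball has an exponentially small share of the volume in the remaining directions, and hence small posterior mass.

\appendix

\section{Information in the moments}\label{app:info}

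In this appendix and in Appendix~\ref{app:main}, $X$ is the standard Gaussian design with columns $X_j$, condition \eqref{eq:H} holds, and $n$ is large in terms of $\delta$. Constants $C,c>0$ depend only on $\delta$ and may change between occurrences; numbered constants are fixed, with $C_i\ge1$. We write $\bb$ for the true coefficient vector. Set
\[
\theta:=\max\Big\{\frac m{n+\sigma^2},\,n^{-1/4}\Big\}\le\frac1\delta,\qquad \eta:=\frac\delta{16},\qquad \cG:=\{\text{densities }g:\|g-\gs\|_\infty\le\eta\}.
\]
The set $\cG$ is convex and its members take values in $[\frac14,2]$.

We use two standard bounds. First, $\PP(\chi^2_m>x)\le2^{m/2}e^{-x/4}$. Second, a $p\times q$ standard Gaussian matrix with $p\ge q$ has smallest singular value at least $\sqrt p-\sqrt q-t$ with probability at least $1-2e^{-t^2/2}$ \citep[Corollary~5.35]{Ver}.

\subsection{Densities with equal moments}

\begin{lemma}\label{lem:smooth}
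There are constants $C_1,c_1$ such that the following holds with $\zeta(N):=n(C_1\theta/N)^N$. Let $1\le N\le\log n$ be an integer, and let $g,g'\in\cG$ satisfy $\mu_k(g)=\mu_k(g')$ for $k\le N$. Then for every $\lambda\ge1$ and every event $A$ determined by $(X,\bY)$,
\begin{equation}\label{eq:smooth}
\PP_{g'}(A)\ge\exp\{-C_1^{\lambda-1}\zeta(N)\}\,\PP_g(A)^{1+1/\lambda}-e^{-c_1n\theta}.
\end{equation}
\end{lemma}

\begin{proof}
Assume $\PP_g(A)>0$ and put $v=g'-g$. Call a quantity \emph{negligible} if it is at most $e^{-n^c}$. Since $N/\theta\le n$ and $N\le\log n$, a negligible quantity is smaller than $(\theta/N)^N$.

\step{Step 1. Interpolation.}
Divide the indices into $B=\lceil8/\delta\rceil$ blocks of size at most $\delta n/4$. During the $b$th unit of time, move the density of the coefficients in block $b$ linearly from $g$ to $g'$, keeping all coefficients independent. This defines laws $\PP_s$, $0\le s\le B$. Let $\psi(s)=-\log\PP_s(A)$. We shall show that for $r\ge1$ and noninteger $s$,
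\begin{equation}\label{eq:ode}
\psi(s)\le c_1n\theta\quad\Longrightarrow\quad\psi'(s)\le\psi(s)/r+ne^r(C\theta/N)^N .
\end{equation}
With $r=2B\lambda$ and $C_1$ large, Gr\"onwall's inequality then gives
\[
\psi(s)\le(1+1/\lambda)\psi(0)+C_1^{\lambda-1}\zeta(N)
\]
until $\psi$ first reaches $c_1n\theta$. If this bound is below $c_1n\theta$, it holds at $s=B$ and proves \eqref{eq:smooth}. If not, the right side of \eqref{eq:smooth} is at most zero.

Fix $s$ and drop it from the notation. Let $T$ be the moving block, let $f_i\in\cG$ be the density of $\beta_i$, and write $f$ for the common density on $T$. Then $|v/f|\le1$ and
\begin{equation}\label{eq:score}
\psi'=-\sum_{j\in T}\EE\big[(v/f)(\beta_j)\mid A\big].
\end{equation}

\step{Step 2. A smooth summand of $\bY$.}
We single out a summand $Mz$ of $\bY$, where $z$ has a smooth density $U$.

\emph{Case I: $\sigma^2\ge\delta n/2$.} Let $z=(\bY-X\bb)/\sigma$ and $M=\sigma I_m$, and let $U$ be the standard normal density.

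\emph{Case II: $\sigma^2<\delta n/2$.} Now \eqref{eq:H} gives $m\le(1-\delta)n$. Also $m\le2n\theta$ and $\theta\le1$. Put $d(x)=x(1-x)$ and
\[
h(x)=(1-2\eta)\,\gs(x)\,e^{-b_0/d(x)}\,\one\{0<x<1\},
\]
where $b_0>0$ is so small that $\int h\ge1-3\eta$. For each $i\notin T$, independently include $i$ in a set $S$ with probability $h(\beta_i)/f_i(\beta_i)\le e^{-b_0/d(\beta_i)}$. Let $z=(\beta_i)_{i\in S}$, and let $M$ consist of the columns $X_i$, $i\in S$. Given $S$, the coordinates of $z$ are i.i.d.\ with density $h/\int h$, and $z$ is independent of $X$, the noise and the other coefficients. Its density $U$ is infinitely differentiable, and all derivatives vanish where $U$ does.

In both cases let $\cF$ be generated by the noise, the pairs $(X_i,\beta_i)$ with $i\notin T$, and $S$ if it is defined. Then $z$ and $M$ are $\cF$-measurable. The pairs $(X_j,\beta_j)$, $j\in T$, are i.i.d.\ and independent of $\cF$.

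\step{Step 3. Integration by parts.}
Suppose that $M$ has rank $m$. For $j\in T$ put $w_j=M^\top(MM^\top)^{-1}X_j$, so that $Mw_j=X_j$. With $\partial_w$ the directional derivative, define
\[
H_j(y)=\frac{\partial_{w_j}^NU(y)}{N!\,U(y)},\qquad H_j^*=\sup_{|x|\le1}|H_j(z+xw_j)| .
\]
We read $|H_j|$ as $\infty$ where $U=0$, and set $H_j^*=\infty$ if $M$ has smaller rank.

Let $V(x)=N\int_0^x(x-t)^{N-1}v(t)\,dt$. Then $V^{(N)}=N!\,v$ and $|V/f|\le1$. The moment conditions imply that $V,\dots,V^{(N-1)}$ vanish at both endpoints and that $\int_0^1V=0$. Hence
\[
\int_0^1v(x)U(y-xw_j)\,dx=\frac1{N!}\int_0^1V(x)\,\partial_{w_j}^NU(y-xw_j)\,dx .
\]
Condition on everything except $(z,\beta_j)$. The last identity shows that for every bounded function $\Psi$ of $z+\beta_jw_j$,
\begin{equation}\label{eq:ibp}
\EE\big[\Psi\,(v/f)(\beta_j)\big]=\EE\big[\Psi\,(V/f)(\beta_j)\,H_j(z)\big].
\end{equation}
The indicator of $A$ is such a function, because $Mz+X_j\beta_j=M(z+\beta_jw_j)$. So is the indicator of
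\[
E_j=\big\{|H_j(z+(\beta_j-x)w_j)|\le1\text{ for all }x\in[0,1]\big\}.
\]
Moreover $\{H_j^*\le1\}\subset E_j\subset\{|H_j(z)|\le1\}$. Apply \eqref{eq:ibp} on $A\cap E_j$, and use $|v/f|\le1$ on the rest of $A$. Then \eqref{eq:score} gives
\begin{equation}\label{eq:F}
\psi'\le\EE\Big[\sum_{j\in T}F_j\Bigm|A\Big],\qquad
F_j:=\begin{cases}-(V/f)(\beta_j)\,H_j(z),&H_j^*\le1,\\ 1,&H_j^*>1.\end{cases}
\end{equation}

\step{Step 4. Size of the derivatives.}
Suppose $\psi\le c_1n\theta$, with $c_1$ small. We construct $\cE\in\cF$ such that $\PP(\cE^c\mid A)$ is negligible and
\begin{equation}\label{eq:Delta}
\EE\big[1\wedge(H_j^*)^2\mid\cF\big]\le\Delta:=(C\theta/N)^N\qquad\text{on }\cE .
\end{equation}
Let $R=\sqrt{N/\theta}\ge\sqrt\delta$ and $\varphi(u)=-\log U(z+uw_j)$. It suffices to verify two properties on $\cE$, conditionally on $\cF$:
\begin{enumerate}
\item[(a)] $\varphi'(0)$ is a centered normal variable with variance at most $C\theta$;
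\item[(b)] except with negligible probability, $\varphi$ extends analytically to $|u|\le R+1$, and $|\varphi''|\le C\theta$ there.
\end{enumerate}
Indeed, $H_j(z+xw_j)$ is the $N$th Taylor coefficient of $u\mapsto e^{\varphi(x)-\varphi(x+u)}$. Under (b), Cauchy's estimate on $|u|=R$ gives $H_j^*\le R^{-N}\exp\{R|\varphi'(0)|+CN\}$. By (a), the square of this bound has conditional mean at most $R^{-2N}e^{CN}$, which proves \eqref{eq:Delta}.

In Case I, both $m$ and $n\theta$ are at most $C\theta\sigma^2$. Hence $\PP(\chi_m^2>C\theta\sigma^2)\le e^{-n\theta}$ for large $C$. Take $\cE=\{\|z\|^2\le C\theta\sigma^2\}$, so that $\PP(\cE^c\mid A)\le e^{\psi-n\theta}$ is negligible. Since $\varphi'(0)=z^\top X_j/\sigma$ and $\varphi''=\|X_j\|^2/\sigma^2$, both properties hold.

In Case II, write $d_i=d(\beta_i)$, $\phi=-\log h$ and $q=(\phi'(\beta_i))_{i\in S}$. We have $|q_i|\le Cd_i^{-2}$. On the complex disc of radius $d_i/2$ about $\beta_i$, the function $\phi$ is analytic and $|\phi''|\le Cd_i^{-3}$. Let $\cE=\cE_1\cap\cE_2$, where
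\begin{align*}
\cE_1&=\Big\{\min_{i\in S}d_i\ge n^{-1/20},\ \ \sum_{i\in S}d_i^{-4}\le Cn\Big\},\\
\cE_2&=\Big\{\lambda_{\min}(MM^\top)\ge cn,\ \ \|Mq\|^2\le Cn\theta\|q\|^2,\ \ \max_{i\in S}\|X_i\|^2\le Cn\theta\Big\}.
\end{align*}
Given $(X,\bb,\bY)$, the events $\{i\in S\}$ are independent with probabilities at most $e^{-b_0/d_i}$. The first condition of $\cE_1$ thus fails with probability at most $n\exp(-b_0n^{1/20})$. For the second, apply Hoeffding's inequality to the variables $d_i^{-4}\one\{i\in S,\,d_i\ge n^{-1/20}\}$, which have bounded means and lie in $[0,n^{1/5}]$. These bounds are uniform in $(X,\bb,\bY)$, so $\PP(\cE_1^c\mid A)$ is negligible.

Unconditionally, $|S|$ is binomial with mean at least $(1-7\delta/16)n$. It is therefore at least $(1-\delta/2)n$ with probability $1-e^{-cn}$. Since $X$ is independent of $(S,\bb)$, the two standard bounds give $\PP(\cE_2^c)\le e^{-2c_1n\theta}$ for small $c_1$. Hence $\PP(\cE_2^c\mid A)\le e^{-c_1n\theta}$ is negligible too.

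On $\cE$, and given $\cF$, the vector $w_j=(w_{ij})_{i\in S}$ is centered Gaussian with covariance at most $(cn)^{-1}I$. Furthermore,
\[
\operatorname{Var}(q^\top w_j)=\|(MM^\top)^{-1}Mq\|^2\le C\theta,\qquad
\operatorname{Var}(w_{ij})=\|(MM^\top)^{-1}X_i\|^2\le C\theta/n .
\]
The first bound is (a). By the second, $(R+1)w_{ij}$ has variance at most $C\log n/n$. So, except with negligible probability, $(R+1)|w_{ij}|\le d_i/2$ for all $i\in S$. In that case $\varphi$ is analytic on the required disc and $|\varphi''|\le C\sum_id_i^{-3}w_{ij}^2$. This sum has mean at most $C\theta$. Its square root is a Lipschitz function of $X_j$ with squared Lipschitz constant at most $Cn^{-17/20}$. By Gaussian concentration the sum exceeds $C\theta$ with probability at most $\exp(-c\theta n^{17/20})$, which is negligible. This proves (b).

\step{Step 5. Conclusion.}
Given $\cF$, the $F_j$ are independent and $|F_j|\le1$. The variables $H_j(z)$ and $H_j^*$ do not involve $\beta_j$, and $\EE(V/f)(\beta_j)=\int V=0$. Thus on $\cE$,
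\[
\EE[F_j\mid\cF]=\PP(H_j^*>1\mid\cF)\le\Delta,\qquad \EE[F_j^2\mid\cF]\le\Delta .
\]
Since $e^{rx}\le1+rx+e^rx^2$ for $|x|\le1$, we obtain $\EE\exp(r\one_\cE\sum_jF_j)\le\exp(2ne^r\Delta)$. Jensen's inequality under $\PP(\cdot\mid A)$ now gives
\[
r\,\EE\Big[\one_\cE\sum_jF_j\Bigm|A\Big]\le\psi+2ne^r\Delta .
\]
The event $\cE^c$ contributes at most $n\PP(\cE^c\mid A)\le n(\theta/N)^N$ to \eqref{eq:F}. This proves \eqref{eq:ode}.
\end{proof}

\subsection{Estimating the moments}

The next lemma reduces the regression to a sequence model through $X^\top\bY$; a related reduction appears in \citet{HZ}. It then uses the standard Hermite estimators with a median of means, as in \citet{WY}.

\begin{lemma}\label{lem:moments}
There are constants $C_2,c_2$ such that, if $\theta=m/(n+\sigma^2)$ and $1\le t\le c_2n\theta$, there are estimators $\hat\mu_k$, $k\ge1$, satisfying
\[
\PP_g\Big(|\hat\mu_k-\mu_k(g)|^2>(C_2k/\theta)^k\,t/n\Big)\le e^{-t}
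\]
for every density $g\le2$ on $[0,1]$.
\end{lemma}

\begin{proof}
Put $\omega^2=\|\bb\|^2+\sigma^2$ and $y=X^\top\bY/\|\bY\|$. Conditioning each row of $X$ on its response shows that
\[
y\mid\bb,\bY\sim\calN\big(\|\bY\|\bb/\omega^2,\ I_n-\bb\bb^\top/\omega^2\big).
\]
Let $\xi_0$ be an independent standard normal variable, and set $a=\|\bY\|/\omega^2-\xi_0/\omega$. Then $y=a\bb+\xi$, where $\xi\sim\calN(0,I_n)$ is independent of $\bb$. The scalar $a$ is random, and we estimate it by $\hat a=m/\|\bY\|$.

With $\chi=\|\bY\|/\omega$, we have $\chi^2\sim\chi^2_m$ and $a/\hat a=\chi(\chi-\xi_0)/m$. Also $\|\bb\|^2\ge cn$ with probability $1-e^{-cn}$, because $g\le2$. Since $n\theta\le\min(m,n/\delta)$, for small $c_2$ the following hold with probability at least $1-e^{-t}/2$:
\begin{equation}\label{eq:ahat}
|a/\hat a-1|\le C\sqrt{t/(n\theta)}\le\tfrac12,\qquad \hat a\ge c\sqrt\theta,\qquad |a|\le C .
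\end{equation}

The monic Hermite polynomials satisfy $\mathrm{He}_k(u\beta_j+\xi_j)=\sum_l\binom klu^l\beta_j^l\,\mathrm{He}_{k-l}(\xi_j)$. The variable $\beta_j^l\,\mathrm{He}_{k-l}(\xi_j)$ has variance at most $k!$. Its mean is zero for $l<k$ and $\mu_k(g)$ for $l=k$. Hence, for a set $\mathcal I$ of at least $cn/t$ indices,
\[
\EE\sup_{|u|\le C}\Big|\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\mathrm{He}_k(u\beta_j+\xi_j)-u^k\mu_k(g)\Big|\le C^k\sqrt{k!\,t/n}.
\]
Take $\lceil16t\rceil$ disjoint sets of this size. By the inequalities of Markov and Hoeffding, with probability at least $1-e^{-t}/2$ the supremum is at most four times this bound for more than half of the sets.

Let $\hat\mu_k$ be $\hat a^{-k}$ times the median of the averages of $\mathrm{He}_k(y_j)$ over these sets. Taking $u=a$, we find
\[
|\hat\mu_k-\mu_k(g)|\le4\hat a^{-k}C^k\sqrt{k!\,t/n}+|(a/\hat a)^k-1|,
\]
and the claim follows from \eqref{eq:ahat} and $\theta\le1/\delta$.
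\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Here $\theta=m/(n+\sigma^2)\in[\delta,1/\delta]$. Put $N_*=\log n/\log\log n$.

For the lower bound take $N=\lceil2N_*\rceil$, so that $\zeta(N)\to0$. Divide $[0,1]$ into $N+2$ intervals of length $\ell$, and place on each a symmetric tent function of height $\ell^\alpha/4$. By counting dimensions, some linear combination $v$ of the tents has largest absolute coefficient $1$ and vanishing moments of orders $0,\dots,N$. For large $n$, $g'=\gs+v$ belongs to $\cG\cap\mathcal C_\alpha$. Apply Lemma~\ref{lem:smooth} with $\lambda=1$ to $A=\{\|\hat g-\gs\|_\infty<\ell^\alpha/8\}$. Either $\PP_{\gs}(A^c)\ge\frac12$ or $\PP_{g'}(A)\ge\frac15$, so the maximal risk is at least $\ell^\alpha/40$.

For the upper bound take $N=\lfloor N_*/3\rfloor$ and $t=\log n$ in Lemma~\ref{lem:moments}. With probability at least $1-N/n$, the first $N$ moments are all estimated within $n^{-1/4}$. Let $\hat g$ be the first member of a fixed dense sequence in $\mathcal C_\alpha$ whose first $N$ moments are within $2n^{-1/4}$ of the estimates, and let $\hat g=\gs$ if there is none. On the preceding event, $v=\hat g-g$ satisfies $|\mu_k(v)|\le3n^{-1/4}$ for $k\le N$.

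Let $p$ be the largest odd integer not exceeding $N/4$, and put $J(u)=(T_p(u)/u)^4$, where $T_p$ is the Chebyshev polynomial. Since $|T_p(u)|=|\sin(p\arcsin u)|$, we have $J(u)\le C\min(p,1/|u|)^4$ on $[-1,1]$ and $J(u)\ge cp^4$ for $|u|\le1/p$. For $x_0\in[0,1]$, the polynomial $J(x-x_0)$ has degree at most $N$ and coefficients of total absolute value at most $C^N$. Integrating it against $v$, and using the H\"older continuity of $v$, gives
\[
|v(x_0)|\le Cp^{-\alpha}+C^Nn^{-1/4}\le CN_*^{-\alpha}.
\]
Off the event the loss is at most $2$. \qed

\section{Matching moments with histograms}\label{app:quad}

Constants in this appendix are absolute, and $K$ is large.

\begin{lemma}\label{lem:quad}
Fix $\eta\in(0,\frac14)$. There are integers $N=N(K)\sim\sqrt{2K\log K}$ with the following properties.
\begin{enumerate}
\item[(a)] For large $K$, some histogram density $g_1$ satisfies $\|g_1-\gs\|_\infty\le\eta/4$ and $\mu_k(g_1)=\mu_k(\gs)$ for all $k\le N$.
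\item[(b)] For each $Q\ge1$ there is $\eps_1>0$ such that, for large $K$, every histogram density $g$ with $\|g-\gs\|_\infty\le\eps_1$ satisfies $|\mu_k(g)-\mu_k(\gs)|>25^{-N}$ for some $1\le k\le N-QN/\log N$.
\end{enumerate}
\end{lemma}

\subsection{Discrete Chebyshev polynomials}

Let $\tau_0,\dots,\tau_{K-1}$ be the orthonormal polynomials for counting measure on $\{0,\dots,K-1\}$, with $\tau_j(0)>0$. They are the Hahn polynomials with both parameters zero, and the following facts are classical \citep[Section~9.5]{KLS}. We have $\tau_j(K-1-k)=(-1)^j\tau_j(k)$ and
\begin{equation}\label{eq:hahn}
\tau_j(k)=\tau_j(0)\sum_{i=0}^j(-1)^ib_{ji}\binom ki,\qquad
b_{ji}=\frac{\binom ji\binom{j+i}i}{\binom{K-1}i},\qquad
\tau_j(0)^2=\frac{2j+1}K\prod_{l=1}^j\frac{K-l}{K+l}.
\end{equation}
At the nodes, with $\tau_{-1}=\tau_K=0$,
\begin{equation}\label{eq:rec}
\Big(\frac{K-1}2-k\Big)\tau_j(k)=a_{j+1}\tau_{j+1}(k)+a_j\tau_{j-1}(k),\qquad a_j=\sqrt{\frac{j^2(K^2-j^2)}{4(4j^2-1)}} .
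\end{equation}
Finally, the $\tau_j$ are the eigenvectors, with eigenvalues $j(j+1)$, of a symmetric tridiagonal matrix with diagonal entries $(k+1)(K-1-k)+k(K-k)$. Consequently
\begin{equation}\label{eq:dual}
\sum_j\tau_j(k)^2=1,\qquad \sum_jj^2\tau_j(k)^2\le2(k+1)K .
\end{equation}

Throughout, $J$ is an integer in $[\sqrt{K\log K},2\sqrt{K\log K}]$, and $W=\sqrt{K/\log K}$. Thus $K\le JW\le2K$. The sequence $(a_j)_{j\ge1}$ is decreasing, and $a_j^2-a_{j+1}^2\le Cj$ for $j\ge\sqrt K$. Also
\begin{equation}\label{eq:a}
|a_j-K/4|\le C\log K,\qquad a_j-a_{j+1}\le CJ/K\qquad(J/4\le j\le2J).
\end{equation}

\begin{lemma}\label{lem:point}
There is a constant $C_0$ such that for $J/2\le j\le2J$ and $0\le k\le(K-1)/2$,
\[
|\tau_j(k)|\le\frac C{\sqrt J}\quad\text{if }k>C_0\log K,\qquad
|\tau_j(k)-\tau_{j-1}(k)|\le\frac{C\sqrt J}K\quad\text{if }k\le C_0\log K .
\]
\end{lemma}

\begin{proof}
Write $x=(K-1)/2-k\ge0$ and omit the argument $k$. We use a Tur\'an-type identity that goes back to \citet{DF}. Put
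\[
S_j=\tfrac12xa_j(\tau_j-\tau_{j-1})^2+a_j(a_j-\tfrac12x)(\tau_j^2+\tau_{j-1}^2).
\]
The recurrence \eqref{eq:rec} gives $S_j-S_{j+1}=(a_j^2-a_{j+1}^2)\tau_j^2$, and $S_K=0$. By \eqref{eq:dual} and the Cauchy--Schwarz inequality,
\[
S_j\le C\sum_ii\,\tau_i^2\le C\sqrt{(k+1)K}.
\]
If $k>C_0\log K$ with $C_0$ large, then $2a_j-x\ge(k+1)/2$ by \eqref{eq:a}. So $S_j\ge c(k+1)K\tau_j^2$, which gives the first bound.

Now let $k\le C_0\log K$. Then $S_j\le CJ$ and $xa_j\ge cK^2$, so it suffices to show
\begin{equation}\label{eq:forbidden}
a_j(x-2a_j)(\tau_j^2+\tau_{j-1}^2)\le CJ .
\end{equation}
We may assume $x>2a_j$. Let $i_0\le j$ be the least integer $i\ge J/4$ with $x>2a_i$. Backward induction in \eqref{eq:rec}, starting from $\tau_K=0$, shows that $|\tau_{i-1}|\ge|\tau_i|$ for all $i\ge i_0$. Hence $\tau_j^2\le\tau_{j-1}^2\le1/(j-i_0+1)$ by \eqref{eq:dual}.

On the other hand, $x-2a_j\le C(j-i_0+1)J/K$. If $i_0-1\ge J/4$, this follows from $x\le2a_{i_0-1}$ and the second bound in \eqref{eq:a}. Otherwise $j-i_0+1\ge J/4$, and it follows from the first. Multiplying the two estimates proves \eqref{eq:forbidden}.
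\end{proof}

\subsection{Proof of Lemma~\ref{lem:quad}}

\step{Step 1. The moment equations.}
Identify a histogram with its vector of $K$ values. Let $\bar g$ be the histogram of cell averages of $\gs$. Define
\[
P_j(s)=\tau_j(0)\sum_{i=0}^j(-1)^ib_{ji}\binom s{i+1},\qquad p_j(x)=\frac d{dx}P_j(Kx).
\]
Then $p_j$ has degree $j$, and $\int_{I_k}p_j=P_j(k+1)-P_j(k)=\tau_j(k)$. For $j\le K/2$, the absolute values of its coefficients sum to at most
\begin{equation}\label{eq:coef}
\sum_ib_{ji}(i+1)\binom{K+i}{i+1}\le K3^j\sum_i\binom ji\binom{j+i}i\le K24^j .
\end{equation}
For a histogram $g=\bar g+u$,
\begin{equation}\label{eq:momeq}
\int_0^1p_j(g-\gs)=\langle u,\tau_j\rangle+e_j,\qquad e_j:=\int_0^1p_j(\bar g-\gs).
\end{equation}

Integration by parts on each cell shows that $-Ke_j$ is the error of the trapezoidal rule for $\int_0^KP_j$. Gregory's formula, which is exact for polynomials $P$, states that
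\[
\sum_{k=0}^{K-1}\frac{P(k)+P(k+1)}2-\int_0^KP=\sum_{i\ge1}\gamma_{i+1}\big\{\nabla^iP(K)+(-1)^i\Delta^iP(0)\big\}.
\]
Here $\Delta$ and $\nabla$ are the forward and backward differences, and $\gamma_i=\int_0^1|\binom xi|\,dx$. By \eqref{eq:hahn} and the symmetry of $\tau_j$, we get $e_j=0$ for even $j$, and
\begin{equation}\label{eq:ej}
e_j=\frac{2\tau_j(0)}K\sum_{i=0}^j\gamma_{i+2}\,b_{ji}\qquad\text{for odd }j .
\end{equation}

\step{Step 2. Size of $e_j$.}
Let $j\le2\sqrt{K\log K}$ be odd. Put $y=j^2/K$ and $\ell(y)=(y+2)\log^2(y+2)$. For $i\ge2$ we have $|\binom xi|\asymp x(1-x)i^{-1-x}$ on $[0,1]$, so $\gamma_{i+2}\asymp1/\ell(i)$ for $i\ge0$. Next,
\[
b_{ji}=\frac1{i!}\prod_{l=1}^i\frac{j(j+1)-l(l-1)}{K-l}.
\]
Uniformly in $j$, this is at most $(y+o(1))^i/i!$ for all $i$, and at least $cy^i/i!$ for $i\le2y$. A Poisson variable with mean $y$ is at most $2y$ with probability at least $\frac12$, and is below $y/2$ with probability at most $e^{-y/8}$. The sum in \eqref{eq:ej} is therefore of order $e^y/\ell(y)$. As $\tau_j(0)^2\asymp(j/K)e^{-y}$, we obtain
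\[
e_j\asymp K^{-3/2}\sqrt j\,e^{y/2}/\ell(y).
\]
Define
\[
\rho(J)=\frac{W e^{J^2/(2K)}}{K^{3/2}\,\ell(\log K)},\qquad \bar e=\frac{\rho(J)\sqrt J}W .
\]
For odd $j$, the estimate for $e_j$ gives
\begin{equation}\label{eq:three}
\begin{aligned}
e_j&\le\bar eK^{-1/3}&&(j\le J/2),\\
e_j&\le C\bar e\exp\{-(J-j)/(2W)\}&&(J/2<j\le J),\\
e_j&\ge c\bar e&&(J-W\le j\le J).
\end{aligned}
\end{equation}

\step{Step 3. A solution of size $\rho(J)$.}
We construct $u$ with $\langle u,\tau_j\rangle=-e_j$ for all $j\le J$ and $\|u\|_\infty\le C_*\rho(J)$, for an absolute constant $C_*$. The part $-\sum_{j\le J/2}e_j\tau_j$ has Euclidean norm at most $\sqrt J\,\bar eK^{-1/3}\le\rho(J)$.

Add to it $u'=\sum_j\hat u_j\tau_j$, defined as follows. For $J/2<j\le J$ let $\hat u_j=-e_j$. On the first $\lceil W\rceil$ odd integers after $J$, let $\hat u_j$ take the common value that makes $\sum_j\hat u_j=0$. All other coefficients are zero. By \eqref{eq:three},
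\[
\sum_j|\hat u_j|\le C\bar eW,\qquad \sum_j\Big|\sum_{i\le j}\hat u_i\Big|\le C\bar eW^2 .
\]
Only odd degrees occur, so it suffices to bound $u'(k)$ for $k\le(K-1)/2$. If $k>C_0\log K$, Lemma~\ref{lem:point} gives $|u'(k)|\le C\bar eW/\sqrt J=C\rho(J)$. If $k\le C_0\log K$, summation by parts and the same lemma give $|u'(k)|\le C\bar eW^2\sqrt J/K\le C\rho(J)$.

\step{Step 4. No much smaller solution exists.}
Fix a smooth function $\phi:\RR\to[0,1]$ that is supported in $[0,1]$ and equals $1$ on $[\frac13,\frac23]$. Put
\[
\phi_j=\phi\big((J-j)/W\big),\qquad q=\sum_j\phi_j\tau_j,\qquad p=\sum_j\phi_jp_j .
\]
Then $\|q\|_2\le C\sqrt W$. By \eqref{eq:rec} and \eqref{eq:a}, the coefficient of $\tau_j$ in $(k+\frac12)q(k)$ is
\[
\tfrac K2\phi_j-a_j\phi_{j-1}-a_{j+1}\phi_{j+1}=O(K/W^2+\log K)=O(\log K),
\]
and only $O(W)$ of these coefficients are nonzero. Hence $\sum_k(1+k/\log K)^2q(k)^2\le CW$. The Cauchy--Schwarz inequality gives $\|q\|_1\le C\sqrt{W\log K}\le C\sqrt J$.

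For a histogram $g=\bar g+u$ we have $\|u\|_\infty\le\|g-\gs\|_\infty$. So \eqref{eq:momeq} and \eqref{eq:three} imply
\begin{equation}\label{eq:dualbound}
\int_0^1p\,(g-\gs)\ge\sqrt J\,\big\{c\rho(J)-C\|g-\gs\|_\infty\big\}.
\end{equation}

\step{Step 5. Choice of $N$.}
We have $\log\rho(J)=J^2/(2K)-\log K+O(\log\log K)$, and $\rho(J+1)/\rho(J)\to1$. Let $N$ be the largest $J$ with $C_*\rho(J)\le\eta/8$. Then $N\sim\sqrt{2K\log K}$ and $\rho(N)\ge c\eta$. Since $\|\bar g-\gs\|_\infty=1/(2K)$, Step~3 with $J=N$ proves (a).

For (b), take $J=N-\lceil QN/\log N\rceil$. Then $(N^2-J^2)/(2K)\to4Q$, so $\rho(J)\ge c\eta e^{-5Q}$. If $\eps_1$ is a small multiple of $\eta e^{-5Q}$, the right side of \eqref{eq:dualbound} is at least $1$ for large $K$. The polynomial $p$ has degree at most $J$. By \eqref{eq:coef}, its coefficients have total absolute value at most $NK24^N<25^N$. This proves (b). \qed

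\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We return to the conventions of Appendix~\ref{app:info}. The remaining constants are chosen in this order: $Q$ large, $K_0$ large, and $\eps_0\le\min\{\eps_1,\eta/2,1/(2K_0)\}$ small. Then $n$ is taken large. All these choices depend only on $\delta$.

\subsection{Reduction to Lebesgue measure}

Fix $K=2^L\ge K_0$. Let $\cG_K$ be the set of histograms in $\cG$, and let $\cU$ be the set of histogram densities within $\eps_0$ of $\gs$. Normalize Lebesgue measure on the histograms of a given integral so that a sup-norm ball of radius $r$ has volume $r^{K-1}$. Comparison with balls centered at $\bar g$ gives
\[
\operatorname{vol}(\cU)\le\eps_0^{K-1},\qquad \operatorname{vol}(\cG_K)\ge(\eta/2)^{K-1}.
\]
Let $p_g$ be the density of $(X,\bY)$ under $\PP_g$, and put $Z(\mathcal S)=\int_{\mathcal S}(p_g/p_{\gs})\,dg$. For an event $A$ determined by the data,
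\begin{equation}\label{eq:fubini}
\EE_{\gs}[\one_AZ(\mathcal S)]=\int_{\mathcal S}\PP_g(A)\,dg .
\end{equation}

Write $g_I$ for the average of $g$ on a dyadic interval $I$. Under $\Pi_L$, and given the coarser splits, half the difference between the averages on the two halves of $I$ is uniform on $[-g_I,g_I]$. These $K-1$ differences are linear coordinates for $g$. The prior therefore has Lebesgue density proportional to $\prod_Ig_I^{-1}$, which varies by a factor of at most $8^K$ on $\cG_K$. Hence
\begin{equation}\label{eq:post}
\Pi_L(\cU\mid\bY)\le8^KZ(\cU)/Z(\cG_K).
\end{equation}
We shall prove that
\begin{equation}\label{eq:goal}
\PP_{\gs}\big(Z(\cU)>e^{-4K}Z(\cG_K)\big)\le3e^{-K}+e^{-\sqrt n}\,\one\{K<n\}.
\end{equation}

For $g\in\cG$ we have $2^{-n}\le p_g/p_{\gs}\le2^n$. If $K\ge n$, it follows that $Z(\cU)/Z(\cG_K)\le4^K(2\eps_0/\eta)^{K-1}\le e^{-4K}$. From now on assume $K<n$.

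\subsection{A lower bound for the denominator}

Take $N$ and $g_1$ from Lemma~\ref{lem:quad}, and set
\[
N'=\min\{N,\lfloor\log n\rfloor\},\qquad \zeta=\zeta(N'),\qquad D=\zeta+N'\log n+K\log(8/\eta)+3K .
\]
Let $\mathcal S\subset\cG_K$ consist of the histograms $g_1+v+u$ in which $v$ has vanishing moments of orders $0,\dots,N'$, $u$ has integral zero, $\|v\|_\infty\le\eta/2$ and $\|u\|_\infty\le1/n$. Then
\[
\operatorname{vol}(\mathcal S)\ge(\eta/8)^Kn^{-N'} .
\]
To see this, note that among histograms of integral zero, the moment conditions define a subspace of codimension at most $N'$. The ball of radius $\eta/8$ can thus be divided into at most $n^{N'}$ pieces of diameter at most $1/n$ in the quotient norm. Take the piece of largest volume, subtract one of its points, and add $g_1$. The resulting set lies in $\mathcal S$.

For $g=g_1+v+u\in\mathcal S$ we have $g\ge(1-4/n)(g_1+v)$, so $p_g\ge e^{-5}p_{g_1+v}$. The density $g_1+v\in\cG$ shares $N'$ moments with $\gs$. For $A=\{Z(\cG_K)\le e^{-D}\}$, identity \eqref{eq:fubini} and Lemma~\ref{lem:smooth} with $\lambda=1$ give
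\[
e^{-D}\ge e^{-5}(\eta/8)^Kn^{-N'}\big\{e^{-\zeta}\PP_{\gs}(A)^2-e^{-c_1n\theta}\big\}.
\]
Since $N'$ is large, $\zeta\le C_1n\theta/N'\le c_1n\theta/2$. As $n\theta\ge n^{3/4}$, we conclude that
\begin{equation}\label{eq:den}
\PP_{\gs}\big(Z(\cG_K)\le e^{-D}\big)\le e^{-K}+e^{-\sqrt n}.
\end{equation}
Put $E=\{Z(\cU)>e^{-4K-D}\}$. By \eqref{eq:den}, the bound \eqref{eq:goal} will follow from
\begin{equation}\label{eq:goal2}
\PP_{\gs}\big(E\cap\{Z(\cU)>e^{-4K}Z(\cG_K)\}\big)\le2e^{-K}.
\end{equation}
We prove this in three cases.

\subsection{Shallow trees}

Suppose $\zeta>1$. Since $\zeta(\lfloor\log n\rfloor)\le1$, we have $N'=N$. Also $\theta=m/(n+\sigma^2)$, because $\theta=n^{-1/4}$ would give $\zeta\le1$.

Let $t=D+6K$. We have $K\le N^2$ and
\[
\log n=\log\zeta+N\log\frac N{C_1\theta}\le\zeta+\frac{N^2}\theta .
\]
Hence $t\le C\zeta N^3/\theta$, and so
\[
t/n\le C_3^N(\theta/N)^{N-1}.
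\]
In particular $t\le c_2n\theta$ when $K_0$ is large, so Lemma~\ref{lem:moments} applies. For $k\le N-QN/\log N$,
\[
(C_2k/\theta)^k\,t/n\le(C_2C_3)^N(\theta/N)^{N-1-k}\le C_4^Ne^{-QN},
\]
where $C_4$ does not depend on $Q$. Fix $Q$ so that the right side is at most $25^{-2N}/4$.

Let $A$ be the event that $|\hat\mu_k-\mu_k(\gs)|\le25^{-N}/2$ for all $1\le k\le N-QN/\log N$. Then $\PP_{\gs}(A^c)\le Ne^{-t}\le e^{-K}$. By Lemma~\ref{lem:quad}(b), $\PP_g(A)\le e^{-t}$ for every $g\in\cU$. Markov's inequality and \eqref{eq:fubini} give
\[
\PP_{\gs}(E)\le e^{-K}+e^{4K+D-t}\le2e^{-K}.
\]

\subsection{Intermediate trees}

Suppose $\zeta\le1$ and $K<\log^2n$. Then $4K+D\le2K\log n$. Put $\lambda=4\log n$ and $N''=\min\{K/4,\lfloor\log n\rfloor\}$. We claim that $C_1^{\lambda}\zeta(N'')\le1$, that is,
\[
(C_1\theta/N'')^{N''}\le n^{-C_5},\qquad C_5=1+4\log C_1 .
\]
This is clear for large $n$ if $N''=\lfloor\log n\rfloor$. Otherwise $N''=K/4\ge C_5N'$, because $N=o(K)$. The claim then follows from $(C_1\theta/N')^{N'}\le1/n$.

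The histograms with vanishing moments of orders $0,\dots,N''$ form a space of dimension at least $K/2$. Its ball of radius $\eta/2$ contains $M\ge(\eta/(6\eps_0))^{K/2}$ points $v_1,\dots,v_M$ at mutual distances at least $3\eps_0$. The sets $\cU+v_i$ are disjoint subsets of $\cG_K$.

We may assume $\operatorname{vol}(\cU)>0$. Let $A_i=\{Z(\cU+v_i)\le e^{-K}Z(\cU)\}$, and let $x_i$ be the average of $\PP_g(A_i)$ over $g\in\cU$. By \eqref{eq:fubini}, the average of $\PP_{g+v_i}(A_i)$ is at most $e^{-K}x_i$. Lemma~\ref{lem:smooth} and Jensen's inequality bound the same average from below, so
\[
e^{-1}x_i^{1+1/\lambda}-e^{-c_1n\theta}\le e^{-K}x_i .
\]
Thus either $x_i\le(2e^{1-K})^\lambda$ or $x_i^2\le2e^{1-c_1n\theta}$. In both cases $x_i\le n^{-3K}$, since $K_0\le K<\log^2n$. Therefore
\[
\PP_{\gs}(E\cap A_i)\le e^{4K+D}\operatorname{vol}(\cU)\,x_i\le e^{-K}.
\]
By Markov's inequality, the probability that $E$ and more than half of the $A_i$ occur is at most $2e^{-K}$. If at most half of the $A_i$ occur, then
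\[
Z(\cG_K)\ge\tfrac12Me^{-K}Z(\cU)\ge e^{4K}Z(\cU)
\]
for small $\eps_0$. This proves \eqref{eq:goal2}.

\subsection{Deep trees and conclusion}

Suppose $\zeta\le1$ and $K\ge\log^2n$. Then $D\le CK$, and Markov's inequality gives $\PP_{\gs}(E)\le e^{4K+D}\eps_0^{K-1}\le e^{-K}$ for small $\eps_0$.

This completes the proof of \eqref{eq:goal}. By \eqref{eq:post}, for all large $n$ and all $K\ge K_0$,
\[
\EE_{\gs}\Pi_L(\cU\mid\bY)\le4e^{-K}+e^{-\sqrt n}\,\one\{K<n\}.
\]
Now let $\eps\le\eps_0$. Every histogram is at distance at least $1/(2K)$ from $\gs$. Only depths with $K\ge1/(2\eps)\ge K_0$ therefore contribute to the sum in the theorem. Its expectation is at most $8e^{-1/(2\eps)}+ne^{-\sqrt n}$, and $8e^{-1/(2\eps)}\le e^{-1/(3\eps)}$ when $\eps_0$ is small. \qed

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:iff}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $0<m_0\le g_0\le M_0$, and let constants depend on $g_0$ only. Let $(g,\bb)$ be a posterior draw; probabilities refer to the joint law of $(\bb_0,\bY,g,\bb)$. Put $\nu=\kappa_n^{1/9}$. Steps~1 and~3 adapt Proposition~C.1 and Lemma~B.2 of \citet{SW}. In Step~2 the known support compensates for missing equations, an idea familiar from box-constrained recovery \citep{DT}.

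\step{Step 1. Prediction error.}
Let $P_X$ be the projection onto the column space of $X$. If $\bb_0$ is drawn from the working prior, then $(\bb,\bY)$ and $(\bb_0,\bY)$ have the same law. In that case both $\|P_X\bY-X\bb\|^2/\sigma^2$ and $\|P_X\bY-X\bb_0\|^2/\sigma^2$ are chi-squared with at most $n$ degrees of freedom.

The working prior density of the coefficient vector is at least $(n+1)^{-2^L}$ on $[0,1]^n$ \citep[Appendix~C, Step~1]{SW}. Passing to the true law therefore multiplies probabilities by at most $M_0^n(n+1)^{2^L}\le e^{Cn}$. For a large constant $B$, it follows that $\|X(\bb-\bb_0)\|^2\le Bn\sigma^2$ with probability tending to one.

\step{Step 2. Estimation error.}
Let
\[
\mathcal D=\{d\in[-1,1]^n:\ \|Xd\|^2\le Bn\sigma^2,\ \|d\|^2\ge n\nu^2\},\qquad r=\sqrt{m_0}\,\nu^{5/2}/100 .
\]
The number $k$ of eigenvalues of $X^\top X/\sigma^2$ below $B/r^2$ is at most $n\kappa_n(1+B/r^2)\le Cn\nu^4$. Every $d\in\mathcal D$ is within $r\sqrt n$ of the span of the corresponding eigenvectors. Hence $\mathcal D$ contains a $4r\sqrt n$-net of cardinality at most $(3/r)^k=\exp\{o(n\nu^3)\}$.

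Fix $d$ in the net. At least $n\nu^2/2$ coordinates have $|d_j|\ge\nu/2$. For each of them, independently and with probability at least $m_0\nu/4$, the point $\beta_{0j}+d_j$ is at distance at least $\nu/4$ from $[0,1]$. By the Chernoff bound, with probability at least $1-e^{-cn\nu^3}$,
\[
\operatorname{dist}(\bb_0+d,[0,1]^n)^2\ge m_0n\nu^5/256>16r^2n .
\]
Since $n\nu^3\to\infty$, a union bound shows that, with probability tending to one, no $d\in\mathcal D$ has $\bb_0+d\in[0,1]^n$. Together with Step~1 this gives $\|\bb-\bb_0\|^2\le n\nu^2$.

\step{Step 3. From coefficients to the density.}
On this event, at most $n\nu^{2/3}$ coordinates of $\bb-\bb_0$ exceed $\nu^{2/3}$ in absolute value. Any other coordinate can enter or leave an interval only if $\beta_{0j}$ is within $\nu^{2/3}$ of an endpoint. We have $n^{-1/2}=o(\nu^{2/3})$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability tending to one,
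\[
\sup_I\Big|\frac{\#\{j:\beta_j\in I\}}n-\int_Ig_0\Big|\le C\nu^{2/3},
\]
where $I$ ranges over intervals. Note that $2^L\nu^{2/3}\le\kappa_n^{2/27-1/14}\to0$.

Given $\bb$, each split proportion has a Beta law whose parameters are one plus the counts in the two halves. At level $l$, its mean is within $C2^l\nu^{2/3}$ of the true proportion, and its variance is at most $C2^L/n$. There are fewer than $2^L\le n^{1/14}$ splits. By Chebyshev's inequality, all of them are within $n^{-1/4}$ of their means with probability tending to one.

The true proportions are bounded away from $0$ and $1$. Multiplying along each branch gives
\[
\int_{I_k}g\Big/\int_{I_k}g_0=1+O(2^L\nu^{2/3}+Ln^{-1/4})=1+o(1),
\]
uniformly in $k$. Since $L\to\infty$ and $g_0$ is uniformly continuous, $\|g-g_0\|_\infty\to0$ in probability. The design entered only through the bound $\kappa(X)\le\kappa_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
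Assume (i) and fix $\gamma\in(0,\frac12)$. By the singular value bound quoted in Appendix~\ref{app:info}, the first $\lfloor(1-\gamma)n\rfloor$ columns of $X$ form a matrix with smallest singular value at least $\gamma\sqrt m/4$, with probability tending to one. By interlacing, at most $\gamma n+1$ eigenvalues of $X^\top X$ are then below $\gamma^2m/16$. Hence
\[
\kappa(X)\le\gamma+\frac1n+\frac{16\sigma^2}{\gamma^2m}.
\]
As $\gamma$ is arbitrary and $\kappa(X)\le1$, we get $\EE\kappa(X)\to0$. Set $\kappa_n=\max\{1/n,(\EE\kappa(X))^{1/2}\}$. Then $\PP(\kappa(X)>\kappa_n)\to0$, and Theorem~\ref{thm:upper} with $L=\lfloor\frac1{14}\log_2(1/\kappa_n)\rfloor$ gives (ii).

Clearly (ii) implies (iii). If (i) fails, then \eqref{eq:H} holds along a subsequence for some $\delta$, and Theorem~\ref{thm:main}, applied along that subsequence, rules out (iii).
\end{proof}

\end{document}
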